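# Concave Directions Determine the Polynomial-Time Regret of Constraint-Aware Matroid Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—Relaxation and rounding gives constraint-aware combinatorial bandits $\tilde O(\sqrt T)$ regret for linear and conjunctive rewards. For the disjunctive reward it competes only with a $1-1/e$ fraction of the optimum. We ask what a failure of convexity costs when the benchmark is not scaled. Consider a matroid given by an independence oracle, a long-term budget, and a reward that is a smooth monotone function of a fixed number of additive features. Let $k$ be the largest number of negative eigenvalues of its Hessian. For $k=0$, polynomial time suffices for $\tilde O(\sqrt T)$ regret. For $k\ge1$, we prove that the optimal regret in polynomial time is $T/(\log T)^{2+2/k}$, up to powers of $\log\log T$. When $k=1$, we assume that the negative eigenvalue is present everywhere. The exponent does not depend on the number of features, and it equals 4 for the disjunctive cascade. The main tool is a new algorithm that approximates the vector weights of all bases of a matroid by a short list.**

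## I. Introduction

In a constraint-aware combinatorial bandit, a learner repeatedly selects a set of arms with unknown rewards and costs, while keeping its average cost within a budget. Dai et al. [1] solve a continuous relaxation in each round and round it at random. Their "nice" relaxation and rounding (RR) conditions require a Jensen-type inequality. The linear and conjunctive rewards are convex functions of an additive quantity, and for them RR loses nothing. The disjunctive reward $1-\prod_{i\in S}(1-w_i)$ is a concave function of an additive quantity, and for it they obtain the ratio $\alpha=1-1/e$.

This contrast suggests a quantitative question:

*How does the unscaled regret of the best polynomial-time learner depend on the extent to which the reward fails to be convex?*

We answer it for matroids and rewards $\Phi(\sum_{i\in S}a_i)$, where $a_i\in\mathbb R^d$ and $d$ is fixed. What matters is the number $k$ of directions in which $\Phi$ curves downward. Write $\beta=2+2/k$.

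First, we give a learner that loses $O(\varepsilon)$ per round, beyond the usual statistical error, in time $2^{\tilde O(\varepsilon^{-1/\beta})}$ times a polynomial in the number of arms. In polynomial time, its regret is about $T/\log^\beta T$.

Second, we prove a matching lower bound for every such $\Phi$. It needs no complexity assumption and holds even when all means are known. Thus $\alpha=1$ is available to RR on all matroids only if $\Phi$ is convex.

Third, we prove a structural theorem behind the upper bound. Suppose the elements of a matroid fall into $m$ classes, and the vector weights within each class have diameter 1. Two bases with the same class counts can differ in weight by as much as the rank. We approximate the weight of every base within a polylogarithmic error, in time $2^{\tilde O(m)}$, while preserving a linear objective.

## II. Related Work

Table I compares the guarantees. RR was used for linear semi-bandits with knapsacks in [2] and extended to nonlinear rewards in [1]. Our statistical analysis is the standard optimistic one for cascading and triggered feedback [3], [4].

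**TABLE I: Polynomial-time regret on oracle matroids, as a function of $T$. Powers of $\log\log T$ are omitted.**

| Method | Reward | Scaling $\alpha$ | Regret |
|---|---|---|---|
| [1] | Linear, conjunctive | $1$ | $\tilde O(\sqrt T)$ |
| [1] | Disjunctive | $1-1/e$ | $\tilde O(\sqrt T)$ |
| [6], used as an offline oracle | Disjunctive | $1$ | $T/\log T$ |
| This paper | Disjunctive | $1$ | $T/\log^4T$, tight |
| This paper | $k$ concave directions | $1$ | $T/\log^{2+2/k}T$, tight |

The closest offline work concerns a matroid with one linear constraint [5], [6]. The scheme of [6], which builds on [7], takes time $\varepsilon^{-O(1/\varepsilon)}$ times a polynomial. After taking logarithms, such schemes already beat $1-1/e$ for the disjunctive reward. Doron-Arad, Kulik and Shachnai [8] exclude a fully polynomial scheme by hiding a base in a paving matroid. Our lower bound is a multidimensional version of their construction, with costs fitted to the tangent plane of $\Phi$.

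For several weights, the schemes of [9] take polynomial time with an exponent that grows with $1/\varepsilon$. Convex objectives are tractable [10], so our case $k=0$ is essentially known. Exact algorithms exist for few distinct weights, small integer weights, or finite group labels [11], [12], [13]. Applying them to rounded real weights accumulates an error over all selected elements, which our structural theorem avoids.

We borrow several techniques. Directed ball growing is due to Seymour [14], and its combination with scaling and potentials follows Bernstein, Nanongkai and Wulff-Nilsen [15]. The determinant potential is familiar from linear bandits [16]. Lemma 7 uses the representative sets of [5] and the near-integrality idea of [9].

## III. Model and Preliminaries

There are $L$ arms. The actions are the independent sets of a rank-$K$ matroid, accessed through an independence oracle. Arms have Bernoulli weights with unknown means $w$, and costs in $[0,1]$ with unknown means $c$. Outcomes are i.i.d. across rounds.

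We write $v(S)=\sum_{i\in S}v_i$. For vectors, $|\cdot|$ is the $\ell_1$ norm and $\|\cdot\|$ is the Euclidean norm. Time counts oracle calls and operations on real numbers, including evaluations of the known functions below, their derivatives and their Hessian eigenspaces.

### A. Reward Functions

Fix $d$ and $W\ge1$, and let $\Omega=\{z\in\mathbb R^d_{\ge0}:|z|\le W\}$. A *link* is a function $\Phi:\Omega\to[0,1]$ that is nondecreasing in each coordinate and extends to a $C^3$ function near $\Omega$. Each arm has a known nondecreasing feature map $a_i:[0,1]\to\mathbb R^d_{\ge0}$, and $\sum_{i\in S}a_i(1)\in\Omega$ for every action $S$. The expected reward is
$$f(S,w)=\Phi\Big(\sum_{i\in S}a_i(w_i)\Big).$$
Constants and polynomial degrees may depend on $\Phi$, $d$ and $W$.

**Definition 1 (Index).** The *index* $k$ of $\Phi$ is the largest number of negative eigenvalues of $\nabla^2\Phi(z)$ over $z\in\Omega$. If $k=1$, we require one negative eigenvalue at every $z\in\Omega$. For $k\ge1$, put $\beta=2+2/k$.

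### B. Feedback Models

The costs of all selected arms are observed. The weight of $i\in S$ is observed with probability $p_i(S)$, independently of its own value. As in [4], we assume that for some $C_f\ge1$ and all $w'\ge w$,
$$f(S,w')-f(S,w)\le C_f\sum_{i\in S}p_i(S)(w_i'-w_i).\tag{1}$$
This covers both feedback models of [1], with $C_f=B/p^*$ in their notation.

### C. Long-term Constraints

Given a budget $b>0$, let OPT be the largest expected reward of a distribution over actions whose expected cost is at most $b$. Define
$$R(T)=T\cdot\mathrm{OPT}-\mathbb E\sum_{t\le T}f(S_t,w),\qquad V(T)=\Big[\frac1T\sum_{t\le T}\mathrm{cost}_t-b\Big]_+ .$$
OPT is at least the reward of the best affordable fixed action, which is the benchmark in [1]. All our bounds hold for both benchmarks.

## IV. Algorithm Design

### A. Listing Bases

Let a matroid have $n\le N$ elements. Each has a vector $y_e=(\ell_e,a_e)\in\mathbb R\times\mathbb R^d$ with $\|y_e\|\le N$. The elements are partitioned into $m$ classes, and $\|a_e-a_{e'}\|\le1$ within each class.

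A *reference set* $A$ splits each class into its part inside $A$ and its part outside. We call these parts *cells*, and write $C_e$ for the cell of $e$. A *key* is a function
$$e\mapsto\lfloor\langle\nu,y_e\rangle-\psi(C_e)\rfloor.\tag{2}$$
Let $r=\Theta(\log^2N)$. We enumerate the keys whose parameters are multiples of $N^{-3}$ of magnitude $2^{O(r)}$. There are $2^{O(mr)}$ of them. A sequence of keys gives each element a *label*, namely its tuple of key values. Labels are ordered lexicographically.

**Algorithm 1 (List).**
1. Perturb the vectors as in Lemma 1, and set $\mathcal A=\{\emptyset\}$.
2. Repeat $\lceil\log_2N\rceil$ times: for each $A$ currently in $\mathcal A$ and each sequence of at most $3r^2$ keys for its cells, add to $\mathcal A$ the greedy base for decreasing labels.
3. Output all bases within Hamming distance $O(m)$ of a member of $\mathcal A$.

### B. Optimizing at a Given Price

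Given features $a_i$ and prices $c_i\ge0$, we want to maximize $\Phi(a(S))-c(S)$. Arms with $c_i>1$ can be discarded. Let $P_z$ be the orthogonal projection onto the span of $k$ lowest eigenvectors of $\nabla^2\Phi(z)$. Put $s=\varepsilon^{1/\beta}$, and call an arm *heavy* if $|a_i|>s$.

The concave directions need accuracy $\sqrt\varepsilon$, while the others need only accuracy $s$. The algorithm scales the features accordingly.

**Algorithm 2 (Price).** Enumerate the pairs $(U,Y)$ of Lemma 7, the points $z$ of an $\varepsilon$-net of $\Omega$, and the independent sets $X\subseteq U$ of heavy arms with $|a(X)|\le2W$. For each choice:
1. Contract $X$ and keep only the non-heavy arms of $U$. Add free dummy elements with zero vectors and truncate, so that independent sets correspond to bases.
2. Set $\ell_i=\langle\nabla\Phi(z),a_i\rangle-c_i$. With $\Lambda$ the error bound of Theorem 3, run Algorithm 1 on
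$$y_i=\Big(\ell_i/\varepsilon,\ \Lambda\big(P_za_i/\sqrt\varepsilon+(I-P_z)a_i/s\big)\Big).$$
3. From each listed base remove the dummies, add $X$, and extend maximally by arms of $Y$.

Return the best set found. If $k=0$, simply maximize $\ell$ greedily for each $z$ and return the best result.

### C. Online Learning

**Algorithm 3 (Learn).** In each round:
1. Compute upper confidence bounds $\bar w$ and lower confidence bounds $\underline c$, clipped to $[0,1]$. After $j$ observations, use the radius $\sqrt{\ln(4LT^2)/(2j)}$.
2. For $\lambda=\varepsilon,2\varepsilon,\dots,\lceil1/\varepsilon\rceil\varepsilon$, run Algorithm 2 with features $a_i(\bar w_i)$ and prices $\lambda\underline c_i/b$.
3. Among distributions on the returned sets and $\emptyset$, maximize $\mathbb Ef(S,\bar w)$ subject to $\mathbb E\,\underline c(S)\le b$. Play a sample.

## V. Theoretical Analysis

**Theorem 1.** *Algorithm 3 satisfies*
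$$R(T)\le O(\varepsilon T)+\tilde O(C_f\sqrt{KLT}),\qquad \mathbb EV(T)=\tilde O(\sqrt{KL/T}).$$
*Its time per round is $\mathrm{poly}(L/\varepsilon)$ if $k=0$, and $2^{\varepsilon^{-1/\beta}\,\mathrm{polylog}(1/\varepsilon)}\,\mathrm{poly}(L)$ if $k\ge1$.*

**Theorem 2.** *Let $\Phi$ have index $k\ge1$, and let $Q\ge T\ge2$. There is $L=O(\log Q)$ such that every randomized learner making at most $Q$ oracle calls has, on some $L$-arm instance with known means,*
$$R(T)+T\,\mathbb EV(T)=\Omega(T/\log^\beta Q).$$

For $k\ge1$ and a large constant $C$, the choice $\varepsilon=(\log\log T)^C/\log^\beta T$ makes Algorithm 3 run in time $\mathrm{poly}(L,T)$. The two theorems then match up to powers of $\log\log T$, as long as the statistical term is of lower order, for example over all instances with $L,C_f\le T^{1/5}$. For $k=0$, take $\varepsilon=T^{-1/2}$.

The upper bound rests on the following result.

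**Theorem 3.** *Algorithm 1 runs in time $2^{m\,\mathrm{polylog}N}$. For every base $B$, it lists a base $S$ with*
$$\ell(S)\ge\ell(B)-1,\qquad\|a(S)-a(B)\|\le\Lambda=\mathrm{polylog}N.$$

### A. Proof of the Listing Theorem

We show that each iteration of Algorithm 1 brings some reference set much closer to a base nearly as good as $B$. We use three standard facts [17].

* **(F1)** A base has maximum weight if and only if no single exchange improves it. All maximum bases have the same multiset of weights. This holds for lexicographically ordered weights too.
* **(F2)** Moving one element in the greedy order changes the greedy base by at most one exchange.
* **(F3)** A point of the base polytope with integer totals on the parts of a partition is a convex combination of bases with those totals. This follows from Edmonds' matroid intersection theorem.

Assume that $N$ is large, and put $p=d+1$.

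**Lemma 1 (Few ties).** *In time $2^{O(\log^2N)}$, each $y_e$ can be moved by at most $1/(2N)$ so that the following holds for some $r_0=O(\log^2N)$. For every reference set, every function (2) with real parameters and $\|\nu\|>2^{r_0}$ becomes injective after removing $O(m)$ elements.*

*Proof.* Let $g=2\log_2N+2$. Consider all $p$-tuples $v_1,\dots,v_p$ of signed sums of the $y_e$ with disjoint nonempty supports of size at most $2g$. There are $2^{O(\log^2N)}$ tuples. Each $\det(v_1,\dots,v_p)$ is a nonzero multilinear polynomial in the coordinates of the $y_e$.

Fix these coordinates one at a time on a grid of spacing $2^{-O(\log^2N)}$. At each step, a given polynomial becomes identically zero for at most one value. We can therefore keep all determinants nonzero, and they end with magnitude at least $2^{-O(\log^2N)}$.

Take a maximal collection of disjoint pairs with equal values of (2). View the pairs as edges of a multigraph on the nonempty cells. A multigraph with $v$ vertices and at least $2v$ edges has a subgraph of minimum degree three, and hence a cycle of length at most $2\log_2v+2$. So if there are at least $2(p+1)m$ pairs, we can extract $p$ edge-disjoint cycles of length at most $g$.

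Summing differences around these cycles cancels $\psi$ and gives a tuple as above with $|\langle\nu,v_j\rangle|\le g$ for every $j$. Cramer's rule then gives $\|\nu\|\le2^{O(\log^2N)}$, which defines $r_0$. For larger $\nu$ there are fewer than $2(p+1)m$ pairs, and we remove their elements. ∎

From now on we use the perturbed vectors. They have norm at most $2N$, and the classes have $a$-diameter at most 2. Let $r$ be a sufficiently large constant multiple of $r_0$, and set
$$h=72r^2\lceil\log_2N\rceil^2,\qquad H=h^2,\qquad\omega=2r^2H^4.$$

**States.** Fix a reference set $A$. A *state* consists of a base $B$, a set $Z$ of *pinned* elements, and a sequence of keys. We require that $B$ maximize the sum of labels among the bases that agree with $B$ on $Z$. Pins are used only in the analysis. The algorithm never guesses them.

A *peer* is any such maximizer with the same cell counts as $B$. Replacing $B$ by a peer gives a state and preserves $D=|B\triangle A|$. Enlarging $Z$ also gives a state.

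The *exchange graph* has the cells as vertices. It has an arc $(i,j)$ from $C_i$ to $C_j$ whenever $i\in B$ and $j\notin B$ are unpinned, have equal labels, and $B-i+j$ is a base. For a vector $\nu$, the *gain* of this arc is $\langle\nu,y_j-y_i\rangle$.

Each cell lies inside or outside $A$. This gives the following observation.

* **(O)** If a walk enters a cell by adding $j$ and leaves it by removing $i$, then exactly one of $i,j$ lies in $B\triangle A$.

Call $\nu$ *stable* if every closed walk with at most $H$ arcs has gain at most $1/H$. Call $\nu$ *flat* if, for some $\psi$, the values $\langle\nu,y_e\rangle-\psi(C_e)$ differ by at most 1 between elements with equal labels. Both properties survive adding pins or keys, and flatness also survives passing to a peer. By (F1), a flat $\nu$ satisfies
$$|\langle\nu,y(S)-y(S')\rangle|\le|S\setminus S'|\quad\text{for all peers }S,S'.\tag{3}$$

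**Lemma 2.** *If $\langle\nu,y(S)-y(B)\rangle\le H^{-2}$ for every peer $S$ with $|S\setminus B|\le H$, then $\nu$ is stable.*

*Proof.* Take a closed walk with $t\le H$ arcs. Average the indicator vectors of $B-i+j$ over its arcs. The average has the same cell counts and label sum as $B$.

By (F3), it is a convex combination of bases with those counts. These bases agree with $B$ outside the elements of the walk. None has a larger label sum than $B$, so all have the same sum. They are thus peers with $|S\setminus B|\le H$, and the gain of the walk is at most $tH^{-2}$. ∎

The next lemma finds a stable direction after a small move. Put $\Gamma_0=\mathrm{diag}(N^{-2},1,\dots,1)$ and $\|v\|_\Gamma^2=v^\top\Gamma v$.

**Lemma 3 (Moving).** *Suppose that $\Gamma_0\preceq\Gamma\preceq4^rI$, and that $\|y(S)-y(S')\|_\Gamma\le r|S\setminus S'|$ for all peers. Then there are a peer $B'$ and a vector $\nu$ such that $\nu$ is stable at $B'$ and*
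$$\nu^\top\Gamma^{-1}\nu=1,\qquad\ell(B')\ge\ell(B),\qquad\|a(B')-a(B)\|=O(\omega r).$$

*Proof.* Orthogonality, derivatives and norms of functionals refer to the inner product given by $\Gamma$. Let $u$ be the unit vector along the positive $\ell$-axis. Write each vector as $v=\theta(v)u+x(v)$ with $x(v)\perp u$. The $\ell$-coordinate of $v$ is a fixed positive multiple of $\theta(v)+\mu(x(v))$, for a linear functional $\mu$ on $u^\perp$. The bounds on $\Gamma$ give $\|\mu\|\le N2^r$.

On $u^\perp$, define the convex function
$$q(x)=\cosh(\|x-x^\circ\|_\Gamma/\omega),$$
with the centre $x^\circ$ chosen so that $\nabla q(0)=-\mu$. It satisfies $q\le1+\omega\|\nabla q\|$ and $\nabla^2q\preceq(q/\omega^2)I$.

Let $B'$ maximize $\theta(v)-q(x(v))$ over peers $S$, where $v=y(S)-y(B)$. Denote its coordinates by $(\theta',x')$. Comparison with $B$ and convexity give
$$\theta'\ge q(x')-q(0)\ge-\mu(x'),$$
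so $\ell(B')\ge\ell(B)$.

We also have $q(0)\le1+\omega N2^r$ and $q(x')\le q(0)+rn$. Hence both $0$ and $x'$ lie within $O(\omega r)$ of $x^\circ$. Since $u$ has no $a$-component and $\Gamma\succeq\Gamma_0$, it follows that $\|a(B')-a(B)\|\le\|x'\|_\Gamma=O(\omega r)$.

Let $g=\nabla q(x')$, and define $\nu$ by
$$\nu^\top v=\frac{\theta(v)-g(x(v))}{\sqrt{1+\|g\|^2}}.$$
This functional has norm one, which means $\nu^\top\Gamma^{-1}\nu=1$.

Take a peer $S$ with $|S\setminus B'|\le H$, and now let $v=y(S)-y(B')$. Then $\|v\|_\Gamma\le rH\le\omega/2$, so $q\le2q(x')$ on the segment from $x'$ to $x'+x(v)$. The choice of $B'$ and Taylor's theorem give
$$\theta(v)\le q(x'+x(v))-q(x')\le g(x(v))+(1+\omega\|g\|)(rH/\omega)^2.$$
Thus $\nu^\top v\le2r^2H^2/\omega=H^{-2}$, and Lemma 2 applies. ∎

A stable direction can be made flat one scale at a time.

**Lemma 4 (Flattening).** *Suppose that $\nu$ is stable, $\nu/2$ is flat, and $\|\nu\|\le2^r$. By adding at most $D/(24r^2)$ pins and appending one enumerated key, we obtain a state with the same base in which $\nu$ is flat.*

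*Proof.* *Step 1: reduce the diameter.* The *volume* of a cell is its number of elements of $B\triangle A$. By (O), pinning these elements removes the cell from all closed walks. For the same reason, every cell on a closed walk has positive volume.

Suppose a strongly connected component contains cells $C,C'$ with $\mathrm{dist}(C,C')>2h$. Within the component, the out-ball of radius $h$ around $C$ and the in-ball of radius $h$ around $C'$ are disjoint. One of them has at most half the volume of the component. Let $X_0\subseteq\dots\subseteq X_h$ be its concentric balls.

Their volumes lie in $[1,n]$, so $\mathrm{vol}(X_{t+1})\le n^{1/h}\mathrm{vol}(X_t)$ for some $t<h$. Remove the cells of $X_{t+1}\setminus X_t$ by pinning, and charge the pins to $X_t$. Every cell of $X_t$ now lies in a component of at most half the former volume.

Repeat until all components have diameter at most $2h$. Each cell is charged at most $\log_2n$ times. The number of pins is therefore at most $(n^{1/h}-1)D\log_2n\le2D\log_2^2N/h$.

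*Step 2: bound all closed walks.* Since $\nu/2$ is flat, subtracting suitable cell potentials puts every arc gain in $[-2,2]$. This does not change the gains of closed walks.

Split a closed walk with $t>H$ arcs into at most $3t/H$ segments of at most $H/2$ arcs. Each segment can be closed with at most $2h$ further arcs. By stability, its adjusted gain is at most $1/H+4h\le5h$. The whole walk therefore has gain at most $\rho t$, where $\rho=15/h$. Stability gives the same bound when $t\le H$.

*Step 3: construct the key.* Let $\tau_e=\rho$ on $B\triangle A$ and $\tau_e=0$ elsewhere. Subtract $\tau_i+\tau_j$ from the original gain of each arc $(i,j)$. By (O) and Step 2, no closed walk is now positive. Let $\psi(C)$ be the largest total of a possibly empty walk ending at $C$. Then $0\le\psi\le2^{O(r)}$, and the values $g_e=\langle\nu,y_e\rangle-\psi(C_e)$ satisfy
$$g_j-g_i\le\tau_i+\tau_j\quad\text{on every arc }(i,j).\tag{4}$$

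Add one uniform shift from $[0,1)$ to all of $\psi$. With probability at least $1/2$, at most $4\rho D$ elements of $B\triangle A$ have $g_e$ within $\rho$ of an integer. With probability at least $4/5$, no element has $g_e$ within $1/(10n)$ of an integer. Fix a shift with both properties. Pin those elements of $B\triangle A$, and append the key $\lfloor g_e\rfloor$. By the second property, rounding its parameters to multiples of $N^{-3}$ does not change this key.

Suppose an arc had $g_i<t<g_j$ for an integer $t$. By (4), either $t-g_i\le\tau_i$ or $g_j-t\le\tau_j$, so one of its ends has been pinned. Hence no unpinned exchange increases the new labels, and by (F1) we have a state. The new key makes $\nu$ flat. The total number of pins is at most $(2\log_2^2N+60)D/h\le D/(24r^2)$. ∎

**Lemma 5 (Getting closer).** *For every reference set $A$ and base $B$, some sequence of at most $3r^2$ keys has a greedy base $A'$ with the following property. There is a base $B'$ such that*
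$$\ell(B')\ge\ell(B),\qquad\|a(B')-a(B)\|=O(\omega r^2),\qquad|A'\triangle B'|\le|A\triangle B|/4+O(m).$$

*Proof.* Start with no pins, no keys and $\Gamma=\Gamma_0$. Repeat these steps.

1. Apply Lemma 3 to move the base and obtain $\nu$. Note that $\|\nu\|\le2^r$.
2. Apply Lemma 4 to $2^{-j}\nu$ for $j=2r,\dots,0$. This can begin because $2^{-2r-1}\nu$ is flat with $\psi=0$.
3. If $\|\nu\|>2^{r_0}$, stop. Otherwise replace $\Gamma$ by $\Gamma+\nu\nu^\top$.

Each update doubles $\det\Gamma$, because $\nu^\top\Gamma^{-1}\nu=1$. After $t$ updates we have $\Gamma\preceq(1+t4^{r_0})I$, and so
$$2^tN^{-2}\le(1+t4^{r_0})^p.$$
By the choice of $r$, this forces $t<r$ and $\Gamma\preceq4^rI$.

Peers have equal cell counts, so $\|y(S)-y(S')\|_{\Gamma_0}^2\le20|S\setminus S'|^2$. By (3), the same bound holds for $\Gamma$ with $20+t\le r^2$ in place of 20. The hypotheses of Lemma 3 therefore hold throughout.

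The process ends after at most $r$ moves, with at most $3r^2$ keys and $D/8$ pins. Let $B'$ be the final base. Apply Lemma 1 to the last key, and add $O(m)$ pins so that all unpinned labels are distinct.

Sort by decreasing label, then move $Z\cap B'$ to the front and $Z\setminus B'$ to the back. By (F1), the greedy base of this order is $B'$. By (F2), undoing these moves gives $|A'\triangle B'|\le2|Z|\le D/4+O(m)$. ∎

*Proof of Theorem 3.* Apply Lemma 5 for $\lceil\log_2N\rceil$ iterations, starting from $A=\emptyset$. The final base is within distance $O(m)$ of a member of $\mathcal A$, so it is listed. Its $\ell$-value has not decreased, and its $a$-value has moved by $O(\omega r^2\log N)=\mathrm{polylog}N$. Undoing the perturbation changes either difference by at most 1.

Finally, $|\mathcal A|\le2^{O(mr^3\log N)}$, and the last step examines $n^{O(m)}$ sets per member. ∎

### B. Regret and Violation Analysis

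The next lemma explains why the index, rather than $d$, sets the exponent.

**Lemma 6.** *If $\Phi$ has index $k\ge1$, then for all $z,z+x\in\Omega$,*
$$\Phi(z+x)\ge\Phi(z)+\langle\nabla\Phi(z),x\rangle-O(\|P_zx\|^2+\|x\|^\beta).$$

*Proof.* The Hessian at $z$ is positive semidefinite on $\ker P_z$. For $k\ge2$, the claim follows from Taylor's theorem, since the remainder is $O(\|x\|^3)$ and $\beta\le3$.

Let $k=1$. By compactness, the negative eigenvalue is at most $-2\kappa$ throughout $\Omega$, for some $\kappa>0$. We may assume that $\|x\|$ is below a small constant. At any point of the segment from $z$ to $z+x$, write the Hessian in blocks for the range and kernel of $P_z$:
$$\begin{pmatrix}u&v^\top\\ v&G\end{pmatrix}.$$
Here $u\le-\kappa$ and $\|v\|=O(\|x\|)$. There is only one negative eigenvalue, so the Schur complement $G-vv^\top/u$ is positive semidefinite. Hence $G\succeq-O(\|x\|^2)I$.

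The quadratic form at $x$ is therefore at least
$$-O(\|P_zx\|^2+\|P_zx\|\,\|x\|^2+\|x\|^4)\ge-O(\|P_zx\|^2+\|x\|^4).$$
Integrating along the segment finishes the proof. ∎

We next reduce the number of arms, so that $N$ in Theorem 3 does not depend on $L$. Throughout, $\varepsilon$ is below a small constant.

**Lemma 7.** *In time $\mathrm{poly}(LW/\varepsilon)$, one can list pairs $(U,Y)$ of disjoint sets of arms, with $|U|\le\mathrm{poly}(W/\varepsilon)$, such that the following holds. For every action $B$ with $|a(B)|\le W$, there are a listed pair and an independent $B_0\subseteq U$ with $|a(B_0)|\le2W$. For every independent $S_0\subseteq U$ with $|a(S_0)|\le3W$, every maximal independent extension $S$ of $S_0$ by arms of $Y$ satisfies*
$$a(S)-a(B)=a(S_0)-a(B_0)+O(\varepsilon),\qquad c(S)-c(B)\le c(S_0)-c(B_0)+O(\varepsilon).$$

*Proof.* Add independent uniform noise from $[0,\varepsilon/L]$ to the prices. This affects the conclusion by $O(\varepsilon)$. Call an arm *big* if $|a_i|>\varepsilon$, and *small* otherwise. Let $t=\lceil3W/\varepsilon\rceil$, and split $B$ into its big part $B_1$ and its small part $B_2$.

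*Small arms.* For $\mu\in\mathbb R^d$, order the small arms by decreasing $\langle\mu,a_i\rangle-c_i$, together with a marker of value zero. Almost surely, no $\mu$ satisfies $d+1$ ties that form a forest, since eliminating $\mu$ would give a nontrivial linear equation in $c$. So at most $2d$ arms are ever involved in ties. All resulting orders, with all tie-breakings, can be listed in time $L^{O(d)}$ from an arrangement of $O(L^2)$ hyperplanes.

Contract $B_1$ and restrict to the small arms. Minimize $c(x)$ over the independence polytope of this matroid, subject to $a(x)=a(B_2)$. By duality, an optimum $x$ maximizes $\langle\mu,a(x)\rangle-c(x)$ over the polytope for some $\mu$. All integral maximizers agree outside the tied arms. The cheapest one, $J'$, therefore satisfies
$$c(J')\le c(B_2),\qquad|a(J')-a(B_2)|\le2d\varepsilon.$$

The set $J'$ arises by running greedy up to the marker in one listed order. Let $J$ be the result of the same scan without contracting $B_1$. Then $J'\subseteq J$ and $|J\setminus J'|\le|B_1|\le t$. Since $\varepsilon|B_1|\le|a(B_1)|$, we also have $|a(J)|\le2W$. The algorithm tries every order whose set $J$ obeys this last bound.

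Let $J_1=\{i\in J:|a_i|>\varepsilon/t\}$ and $J_2=J\setminus J_1$, so that $|J_1|\le t^2$. Obtain $Y$ from $J_2$ by deleting its $t$ most expensive arms, or all of them if there are fewer. Then
$$c(Y)\le c(J'\cap J_2),\qquad|a(Y)-a(J'\cap J_2)|\le2\varepsilon.$$

*Big arms.* Group the big arms with $|a_i|\le W$ into $O(t^{2d})$ boxes of $\ell_1$-diameter $\varepsilon/t$. In each group, run greedy by increasing price and stop after at most $t+t^2$ selections. Let $U$ consist of these representatives and $J_1$.

Start from the independent set $B_1\cup(J'\cap J_1)$, which has at most $t+t^2$ arms. Suppose it contains a big arm $i$ that is not a representative. The representatives of its group that cost at most $c_i$ either span $i$ or have rank $t+t^2$. In both cases, one of them can replace $i$. Repeating this gives $B_0\subseteq U$, with no increase in price and a feature change of at most $\varepsilon$. Consequently,
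$$a(B_0)+a(Y)=a(B)+O(\varepsilon),\qquad c(B_0)+c(Y)\le c(B).$$

*Extension.* The set $(S_0\cap J_1)\cup Y\subseteq J$ is independent, and $S_0$ has at most $t$ other arms. So $S$ omits at most $t$ arms of $Y$. Thus $a(S)=a(S_0)+a(Y)+O(\varepsilon)$ and $c(S)\le c(S_0)+c(Y)$. ∎

**Lemma 8.** *Algorithm 2 maximizes $\Phi(a(S))-c(S)$ up to an additive $O(\varepsilon)$, within the time bound of Theorem 1.*

*Proof.* Let $B$ be optimal, and take a net point $z$ within $\varepsilon$ of $a(B)$. If $k=0$, then $\Phi$ lies above its tangent plane at $z$, and the greedy maximizer of $\ell$ suffices.

Let $k\ge1$. Take the pair and the set $B_0$ of Lemma 7, and let $X$ be the heavy part of $B_0$. Theorem 3 gives a set $S_0$ with
$$\ell(S_0)\ge\ell(B_0)-\varepsilon,\qquad\|P_z(a(S_0)-a(B_0))\|\le\sqrt\varepsilon,\qquad\|a(S_0)-a(B_0)\|=O(s).$$
Let $S$ be its extension and $x=a(S)-z$. By Lemma 7, $\ell(S)\ge\ell(B)-O(\varepsilon)$, $\|P_zx\|=O(\sqrt\varepsilon)$ and $\|x\|=O(s)$. Since $s^\beta=\varepsilon$, Lemma 6 gives
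$$\Phi(a(S))-c(S)\ge\Phi(z)-\langle\nabla\Phi(z),z\rangle+\ell(B)-O(\varepsilon)\ge\Phi(a(B))-c(B)-O(\varepsilon).$$

For the running time, we may take $N=\mathrm{poly}(1/\varepsilon)$. There are $N^{O(W/s)}$ choices of $X$. Non-heavy features have norm at most $s$, so after scaling they can be covered by
$$m=O\big(\Lambda^d(s/\sqrt\varepsilon)^k\big)=O(\Lambda^d/s)$$
classes of diameter 1. Here we used $\sqrt\varepsilon=s^{1+1/k}$. Both enumerations take time $2^{s^{-1}\mathrm{polylog}(1/\varepsilon)}$. ∎

*Proof of Theorem 1.* By Hoeffding's inequality, all confidence intervals are valid with probability at least $1-1/T$. Consider a round in which they are valid. By duality, the linear program in Algorithm 3 has value
$$\min_{\lambda\ge0}\max_S\{f(S,\bar w)+\lambda(1-\underline c(S)/b)\},$$
where $S$ ranges over the list. This value is at most 1 and $\emptyset$ is listed, so a minimizing $\lambda$ is at most 1.

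Round $\lambda$ up to a grid value $\lambda'$, and let $S'$ be the set returned for $\lambda'$. The value of the program is at least
$$f(S',\bar w)-\lambda'\underline c(S')/b+\lambda'-\varepsilon\ \ge\ \mathrm{OPT}-O(\varepsilon).$$
The last inequality follows from Lemma 8 by averaging over an optimal distribution and using $\bar w\ge w$ and $\underline c\le c$.

By (1), the remaining regret is at most $C_f$ times the expected sum of the interval widths of the observed arms. There are at most $KT$ observations of $L$ arms. By Cauchy–Schwarz, this sum is $O(\sqrt{KLT\log(LT)})$.

The conditional expected cost of a round exceeds $b$ by at most the expected total width of the selected cost intervals. These widths obey the same bound. Realized costs differ from their conditional expectations by a martingale whose expected magnitude is at most $K\sqrt T\le\sqrt{KLT}$. Finally, failure of the confidence event adds $O(1)$ to the regret and $O(K)$ to $T\,\mathbb EV(T)$. ∎

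### C. Lower Bound

*Proof of Theorem 2.* The points with $k$ negative eigenvalues contain an open subset of the interior of $\Omega$, on which the gradient is not identically zero. Choose $z$ there with $g=\nabla\Phi(z)\ne0$. Monotonicity gives $\langle g,z\rangle>0$. Let the $d\times k$ matrix $E$ have orthonormal columns spanning the negative eigenspace at $z$.

*The matroids.* Take $n=q^k$ arms indexed by $u\in[q]^k$, with $q$ even and large. Put $t=n/2$. Let $\sigma$ be the most common vector sum of a $t$-subset, and call the $t$-subsets with this sum *special*. There are at least $\binom nt/(tq)^k\ge2^{n/2}$ of them.

For a special set $X$, declare independent all sets of size below $t$, all non-special $t$-sets, and $X$. This is a matroid, because a $(t-1)$-set has at most one special extension. The same holds if $X$ is omitted. Add one further arm, the *anchor*, which may be added to every independent set.

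*The features.* Fix a small constant $\rho>0$, and set $\eta=\rho^2/(tq)$. The anchor has feature $(1-\rho)z$, and
$$a_u=(\rho/t)z+\eta E(u-\sigma/t).$$
For small $\rho$, these vectors are nonnegative and every action has its total in $\Omega$.

Suppose $S$ contains the anchor and $(1-\tau)t$ other arms. Then
$$x=a(S)-z=-\tau\rho z+\eta Ev,\qquad v=\sum_{u\in S}(u-\sigma/t),$$
where the sum excludes the anchor and $\eta\|v\|=O(\rho^2)$. Near $z$, the Hessian is bounded and uniformly negative definite on the range of $E$. Hence, for constants $\kappa,C>0$ independent of $\rho$,
$$\Phi(z+x)\le\Phi(z)+\langle g,x\rangle-\kappa\eta^2\|v\|^2+C\rho^2\tau.$$

*The costs.* Costs are deterministic, and the anchor is free. Set
$$c_u=\langle g,a_u\rangle-2C\rho^2/t,\qquad b=\rho\langle g,z\rangle-2C\rho^2.$$
For small $\rho$, all costs lie in $[0,1]$ and $b>0$. We have $c(S)-b=\langle g,x\rangle+2C\rho^2\tau$, and therefore
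$$\Phi(z)-\Phi(a(S))+c(S)-b\ge\kappa\eta^2\|v\|^2+C\rho^2\tau.\tag{5}$$
Removing the anchor cannot decrease the left side, so it is nonnegative for every action.

If an action does not contain $X$, then either $\tau\ge1/t$ or $v$ is a nonzero integer vector. The left side of (5) is then $\Omega(\eta^2)=\Omega(n^{-\beta})$. On the other hand, $X$ together with the anchor has reward $\Phi(z)$ and cost exactly $b$.

*Finding $X$.* Choose $n=\Theta(\log Q)$ with $2^{n/2}\ge4Q$, and let $X$ be a uniformly random special set. On the matroid with no independent special set, the learner queries or plays at most $2Q$ sets. With probability at least $1/2$, none of them equals $X$ after removing the anchor. Its run on the matroid containing $X$ is then identical.

Summing (5) over the rounds gives $R(T)+T\,\mathbb EV(T)=\Omega(Tn^{-\beta})$ on average over $X$, and hence for some $X$. ∎

### D. Discussions

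The obstacle is computational. With exhaustive search in place of Algorithm 2, the regret is $\tilde O(\sqrt T)$ at every index. A nice RR pair with $\alpha=1$ would achieve this in polynomial time [1, Theorems 1 and 2]. By Theorem 2, no link of positive index has such a pair on all oracle matroids.

The lower bound concerns general matroids and says nothing about a plain cardinality constraint. The logarithmic powers in Theorem 3 are large. Our algorithm establishes the asymptotic rate, and we make no empirical claims for it.

## VI. Applications

Table II gives examples modeled on the three applications of [1]. Each rate matches the lower bound for its link, and the first row is an upper bound.

**TABLE II: Polynomial-time regret, omitting powers of $\log\log T$.**

| Application | Link | Index | Regret |
|---|---|---|---|
| Crowdsensing | $z/W$ | $0$ | $\tilde O(\sqrt T)$ |
| Crowdsensing with unreliable uplinks | $z_1(1-e^{-z_2})/W$ | $1$ | $T/\log^4T$ |
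| Routing through $d\ge2$ redundant stages | $\prod_j(1-e^{-z_j})$, with $W>d\ln d$ | $d$ | $T/\log^{2+2/d}T$ |
| Multi-LLM cascade | $1-e^{-z}$ | $1$ | $T/\log^4T$ |
| Multi-LLM selection with $d$ query types | $\frac1d\sum_j(1-e^{-z_j})$ | $d$ | $T/\log^{2+2/d}T$ |

### A. Mobile Crowdsensing and Network Routing

The second link is the volume of sensed data times the probability that some uplink works. Its Hessian has negative determinant everywhere. It therefore has the same rate as the disjunctive reward, although it uses two features.

The routing link is the probability that every stage has a working router. Its Hessian is a negative diagonal matrix plus a rank-one term. In the interior, it is negative definite exactly where $\sum_je^{-z_j}<1$, and such points exist when $W>d\ln d$.

### B. Multi-LLM Selection

For the disjunctive reward of [1], no bound on the total feature is needed.

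**Corollary 1.** *For independent Bernoulli weights, cascading feedback and $f(S,w)=1-\prod_{i\in S}(1-w_i)$ with arbitrary $w\in[0,1]^L$, Theorems 1 and 2 hold with $\beta=4$ and $C_f=1$.*

*Proof.* Telescoping the product in the order of play gives (1) with $C_f=1$. In Algorithm 2, use $a_i=\min\{-\ln(1-\bar w_i),\ln(1/\varepsilon)\}$, which changes every reward by at most $\varepsilon$.

Every action has a subset of total feature at most $2\ln(1/\varepsilon)$ that loses at most $\varepsilon$ more. Lemma 6 holds on all of $\mathbb R_{\ge0}$ with an absolute constant. The proof of Lemma 8 thus applies with $W=2\ln(1/\varepsilon)$, which affects only the logarithmic factors in the exponent.

For the lower bound, take $w_i=1-e^{-a_i}$ in the construction of Theorem 2. ∎

## VII. Conclusion and Future Directions

On oracle matroids with a long-term budget, convex links admit $\tilde O(\sqrt T)$ regret in polynomial time. A link with $k\ge1$ concave directions has optimal polynomial-time regret $T/\log^{2+2/k}T$, up to powers of $\log\log T$.

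One case is not settled. If the Hessian has one negative eigenvalue at some points and none at others, our lower bound still gives $T/\log^4T$. Running the algorithm with $k=2$ gives only about $T/\log^3T$. It would also be useful to reduce the logarithmic factors in Theorem 3 far enough to make it practical.
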